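# The Optimal Cost of Batch Learning for Arbitrary Policies in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed stochastic bandits in which rewards are released in batches of size $b$, and ask how much regret an arbitrary online policy loses when it is converted to this setting. The known policy-agnostic bounds either multiply the online regret by $b$ or add a term of order $bK$. For bounded rewards and any $\varepsilon\in(0,1]$, we show that a factor $1+\varepsilon$ and an additive term of order $b+K\min\{b,\sqrt{b/\varepsilon}\}$ suffice, in every environment and with no assumption on the policy. We prove a lower bound that matches this up to a universal constant. We also determine the optimal trade-off when rewards have only finite means, and show that neither improvement is possible with deterministic decision rules. Finally, we derive the largest batch size at which every online regret guarantee can be preserved.

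## 1 Introduction

**Background and motivation.** Bandit policies are usually designed to see each reward before choosing the next action. Recommender systems, marketing campaigns and clinical trials instead return rewards in groups. A practitioner who already has an online policy $\pi$, perhaps one built around prior knowledge, needs a batch version $\pi^b$ that does well wherever $\pi$ does well.

Two guarantees of this kind are known. Write $R_n$ for the regret after $n=bM$ rounds.

- Provodin et al. (2021) give $R_n(\pi)<R_n(\pi^b)\le bR_M(\pi)$. Their proof covers two arms and policies satisfying two monotonicity assumptions. They leave open the case $K>2$ and the comparison of randomised with deterministic policies. Provodin et al. (2022) treat more arms and linear bandits under further assumptions, still with the factor $b$.
- The queue reduction of Joulani et al. (2013, Theorem 6) applies to every policy. For batches it gives
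$$R_n(\pi^b)\le R_n(\pi)+(b-1)\sum_a\Delta_a, \tag{1}$$
where $\Delta_a$ is the gap of arm $a$. Mandel et al. (2015) mix a heuristic into this reduction, without improving the order of the guarantee.

Other work concerns particular policies. Perchet et al. (2016) and Gao et al. (2019) design policies that choose their own batch sizes. Lancewicki et al. (2021), Wu and Wager (2022) and Schlisselberg et al. (2025, 2026) bound the cost of delay for specific algorithms, and for some of these the cost does not grow with $K$. The reduction of Yang et al. (2023) starts from a policy that already uses few batches. To our knowledge, (1) remains the best additive bound for an arbitrary policy, and it was not known whether the product $bK$ is necessary.

**Main contribution.** We remove the assumptions on the policy and on $K$, and replace the factor $b$ by $1+\varepsilon$. For bounded rewards and fixed $\varepsilon$, the additive term is of order $b+K\sqrt b$. This improves on $bK$ by a factor of order $\min\{K,\sqrt b\}$. We prove that the dependence on $K$, $b$ and $\varepsilon\le1$ is optimal, and we give a similarly tight result for rewards with only finite means. We also prove that randomised decision rules are needed for these gains.

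## 2 Problem formulation

There are $K\ge2$ arms. An environment $\nu=(P_a)$ assigns to arm $a$ a reward distribution with finite mean $\mu_a$. In round $t$ the agent plays $A_t$ and earns $X_t\sim P_{A_t}$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. We write $\mathcal E_{\rm mean}$ for the environments with all means in $[0,1]$, and $\mathcal E_{\rm bdd}$ for those with all rewards in $[0,1]$.

### 2.1 Batch policies and regret

A *decision rule* is a distribution $p$ on the arms. We put $\mu(p)=\sum_ap_a\mu_a$ and $\Delta(p)=\mu^*-\mu(p)$. An *online policy* chooses a decision rule in each round from its history and private randomness. Its regret is
$$R_n(\pi)=R_n(\pi,\nu)=\mathbb E\sum_{t=1}^n\Delta_{A_t}.$$

Fix $b\ge2$. All horizons have the form $n=bM$. A *batch policy* chooses one decision rule per batch, draws $b$ independent actions from it, and sees the rewards when the batch ends. Our lower bounds also hold if it may choose an arbitrary list of $b$ actions.

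A *batch specification* of $\pi$ is a batch policy that uses $\pi$ as a black box. Provodin et al. (2021) study the specification that applies $\pi$ to the history of the completed batches. That specification admits no useful bound for arbitrary policies. For example, let $\pi$ play arm 1, then arm 2, and then repeat whichever of its first two actions paid more. If the arms pay $0$ and $1$, then $R_n(\pi)=1$, while that specification plays arm 1 forever. We therefore construct different specifications.

The smallest additive term compatible with a factor $1+\varepsilon$ on a class $\mathcal E$ is
$$\beta_{\mathcal E}(\varepsilon)=\sup_{n,\pi}\ \inf_{\pi^b}\ \sup_{\nu\in\mathcal E}\ \big[R_n(\pi^b,\nu)-(1+\varepsilon)R_n(\pi,\nu)\big],$$
where the infimum is over all batch policies. We abbreviate the two cases to $\beta_{\rm mean}$ and $\beta_{\rm bdd}$.

### 2.2 Auxiliary results

Following Joulani et al. (2013), our specifications keep a copy of $\pi$ and a first-in-first-out queue for each arm. Whether a reward is queued is decided before its value is seen. To *advance* $\pi$ is to answer its requests from the queues until it requests an arm whose queue is empty. That request and that arm are called *pending*. We advance $\pi$ only at the start of a batch within the horizon. The following lemma is their simulation argument.

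**Lemma 2.1.** The interaction can be constructed with a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable sequence $a_1,\dots,a_n$ such that:

1. the sequence is distributed as the actions of $\pi$ run online;
2. the requests of the copy, including the pending one, always form a prefix of the sequence;
3. the unqueued rewards and the specification's own randomness come from sources independent of $\mathcal G$.

*Proof.* Read the queued rewards of arm $a$, in order, from an infinite i.i.d. list with law $P_a$. Use independent sources for everything else. Let $\mathcal G$ be generated by these lists and the random seed of $\pi$, and let $a_1,\dots,a_n$ be the actions of $\pi$ on the lists. Fewer than $n$ rewards exist at the start of any batch, so the pending request has index at most $n$. ∎

Let $N_a(t)$ count the occurrences of $a$ in $a_1,\dots,a_t$, and put $N_a=N_a(n)$. Then $R_n(\pi)=\sum_a\Delta_a\mathbb EN_a$.

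We also need a good decision rule to play while $\pi$ waits. We obtain it by Tsallis-entropy mirror descent (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). As in mini-batch optimisation (Dekel et al., 2012), we analyse each update at the next iterate, so that only the noise enters the stability term.

**Lemma 2.2.** Suppose that
$$\lambda\ge\max\Big\{2,\ b/K,\ 4\sqrt{b\ln K/K}\Big\}. \tag{2}$$
Put $m=\lceil K\lambda^2/b\rceil$ and $T=mb$. There is a policy for $m$ batches whose average decision rule $q$ and average reward $\theta$ satisfy, on $\mathcal E_{\rm bdd}$:

1. its regret $T\,\mathbb E\Delta(q)$ is at most $13K\lambda$, so $\mathbb E\Delta(q)\le13/\lambda$;
2. $\mathbb E(\mu^*-\theta)^+\le14/\lambda$;
3. $\mathbb E[\Delta(q)\mathbb I_{\mathcal B}]\le1/(16K\lambda)$, where $\mathcal B=\{\theta>\mu^*+1/\lambda\}$.

*Proof.* By (2), $K\lambda^2\le T\le2K\lambda^2$ and $m\ge\max\{\lambda,16\ln K\}$.

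1\. Let $\eta=T^{-1/2}$, and let $D(u,p)=\sum_a(\sqrt{u_a}-\sqrt{p_a})^2/\sqrt{p_a}$ be the Bregman divergence of $-2\sum_a\sqrt{p_a}$. Start from the uniform rule $p_1$. In batch $j$, play $p_j$ and set
$$\hat\ell_{j,a}=\sum_{t\in\text{batch }j}\frac{(1-X_t)\mathbb I\{A_t=a\}}{p_{j,a}},\qquad p_{j+1}=\arg\min_p\ \big\{\eta\langle\hat\ell_j,p\rangle+D(p,p_j)\big\}.$$
The minimiser over the simplex has positive coordinates. The noise $\xi_{j,a}=\hat\ell_{j,a}-b(1-\mu_a)$ is at least $-b$. It has conditional mean zero and conditional variance at most $b/p_{j,a}$.

Let $u$ be the point mass on a best arm. First-order optimality gives
$$\eta\langle\hat\ell_j,p_{j+1}-u\rangle\le D(u,p_j)-D(u,p_{j+1})-D(p_{j+1},p_j).$$
Therefore
$$b\Delta(p_{j+1})\le\frac{D(u,p_j)-D(u,p_{j+1})}{\eta}+\langle\xi_j,u-p_j\rangle+\sum_aE_{j,a}, \tag{3}$$
where
$$E_{j,a}=\xi_{j,a}(p_{j,a}-p_{j+1,a})-\frac{(\sqrt{p_{j+1,a}}-\sqrt{p_{j,a}})^2}{\eta\sqrt{p_{j,a}}}.$$

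Put $z=\eta\sqrt{p_{j,a}}\,\xi_{j,a}$ and $y=\sqrt{p_{j+1,a}/p_{j,a}}$. If $z\ge-1/2$, maximising over $y$ gives
$$E_{j,a}=\frac{\sqrt{p_{j,a}}}{\eta}\big[z(1-y^2)-(y-1)^2\big]\le\frac{\sqrt{p_{j,a}}}{\eta}\cdot\frac{z^2}{1+z}\le2\eta p_{j,a}^{3/2}\xi_{j,a}^2.$$
If $z<-1/2$, then $E_{j,a}\le|\xi_{j,a}|\le b$.

For independent nonnegative $V_i$ and $x>0$, we have $\mathbb P(\sum_i(\mathbb EV_i-V_i)\ge x)\le\exp(-x^2/(2\sum_i\mathbb EV_i^2))$ (Maurer, 2003). Hence $z<-1/2$ has conditional probability at most $e^{-1/(8\eta^2b)}=e^{-m/8}$, and
$$\mathbb E\sum_aE_{j,a}\le2\eta b\sqrt K+bKe^{-m/8}.$$
Now sum (3) over $j$. Using $D(u,p_1)\le2\sqrt K$, $\Delta(p_1)\le1$ and $mKe^{-m/8}\le me^{-m/16}<6$, we get
$$T\,\mathbb E\Delta(q)\le4\sqrt{KT}+7b\le13K\lambda.$$

2\. The quantity $T(\theta-\mu(q))$ is a sum of $T$ martingale differences, each of variance at most $1/4$. Thus $\mathbb E(\theta-\mu(q))^2\le1/(4T)$. In particular $\mathbb E|\theta-\mu(q)|\le1/\lambda$, and part 1 gives the claim.

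3\. On $\mathcal B$ we have $(\theta-\mu(q))^2\ge(\Delta(q)+1/\lambda)^2\ge4\Delta(q)/\lambda$. Hence $\mathbb E[\Delta(q)\mathbb I_{\mathcal B}]\le\lambda/(16T)\le 1/(16K\lambda)$. ∎

## 3 Lower and upper bounds

The reduction behind (1) spends a whole batch on the pending arm, although $\pi$ may want only one reward from it. It is cheaper to collect a small stock of rewards and give the rest of the batch to a good decision rule. Small stocks run out more often, and the first theorem balances these two costs.

**Theorem 3.1.** Let $K,b\ge2$ and $0<\varepsilon\le b$, and let $\pi$ be any online policy.

(a) There is a batch specification such that, for every horizon and every environment with finite means,
$$R_n(\pi^b)\le(1+\varepsilon)R_n(\pi)+\Big(\frac b\varepsilon+\frac bK\Big)\sum_a\Delta_a.$$

(b) There is a batch specification such that, for every horizon and every environment in $\mathcal E_{\rm bdd}$,
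$$R_n(\pi^b)\le R_n(\pi)+\min\Big\{\varepsilon R_n(\pi),\ 49b\sum_a\Delta_a\Big\}+C\Big(b+K\sqrt{b/\varepsilon}+\sqrt{bK\ln K}\Big),$$
where $C$ is a universal constant.

Both specifications need only $K$, $b$, $\varepsilon$ and black-box access to $\pi$.

The term $\sqrt{bK\ln K}$ can be dropped when $\varepsilon\le K/\ln K$, which includes every $\varepsilon\le1$. It can also be dropped when $b\ge K\ln K$. The excess regret in (b) is bounded uniformly in $n$, so asymptotic optimality of $\pi$ is preserved.

**Theorem 3.2.** There are universal constants $c,c'>0$ such that, for all $K,b\ge2$ and $0\le\varepsilon\le cb$,
$$\beta_{\rm mean}(\varepsilon)\ge c'\Big(b+\frac{bK}{1+\varepsilon}\Big),\qquad\beta_{\rm bdd}(\varepsilon)\ge c'\Big(b+K\min\big\{b,\sqrt{b/\varepsilon}\big\}\Big).$$
If batch policies are restricted to deterministic decision rules, that is, to one arm per batch, then both quantities are at least $(b-1-\varepsilon)(K-1)/2$.

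By Theorem 3.1 and (1), the bound on $\beta_{\rm mean}$ is tight up to a universal constant. The bound on $\beta_{\rm bdd}$ is also tight, except possibly when both $\varepsilon>K/\ln K$ and $b<K\ln K$. There the two sides differ by a factor $O(\sqrt{\ln K})$. The table compares the guarantees for bounded rewards.

| | Dependence on online regret | Order of additive term |
|---|---|---|
| Provodin et al. (2021), two arms, restricted policies | $bR_{n/b}(\pi)$ | $0$ |
| Joulani et al. (2013) | $R_n(\pi)$ | $bK$ |
| Theorem 3.1(b), $1/b\le\varepsilon\le1$ | $(1+\varepsilon)R_n(\pi)$ | $b+K\sqrt{b/\varepsilon}$ |

By Theorem 3.2, the order $bK$ in (1) is necessary if the factor must be exactly one or the decision rules must be deterministic.

## 4 Regret analysis

### 4.1 Sketch of the proofs

**Upper bound.** Take $\lambda$ of order $\sqrt{b/\varepsilon}$. We find a rule $q$ with gap about $1/\lambda$, and for each arm a stock size $c_a\approx\min\{\lambda/\Delta_a,\lambda^2\}$. Unused stock then costs about $\lambda$ per arm. Refilling a stock while playing $q$ in the spare rounds costs about $b/\lambda$.

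If the arm is poor, $\pi$ paid about $\lambda$ to exhaust the stock. The refill therefore costs a fraction $b/\lambda^2\approx\varepsilon$ of the online regret. This argument fails for nearly optimal arms, whose stocks $\pi$ can exhaust at no cost. To cover these, we fill the spare rounds by replaying past actions of $\pi$ whenever enough of them are available.

**Lower bound.** We hide the name of the best arm along a chain of poor arms, as in pointer-chasing arguments (Nisan and Wigderson, 1993). Each pull reveals the next link with a small probability. An online policy moves on as soon as the link appears. A batch policy must overshoot on the current link, guess later links, or spend its spare rounds on the remaining arms. We show that each option costs order $K\lambda$.

### 4.2 Proof of Theorem 3.1

If the horizon interrupts an initial phase or a refill (defined below), we let that part finish in the analysis. This can only increase the regret.

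**Step 1 (Finite means).** Play the uniform rule for $\lceil K/\varepsilon\rceil$ batches. Afterwards, advance $\pi$ before each batch and play the pending arm throughout the batch. Queue every reward.

The number $Y_a$ of initial pulls of $a$ is binomial and independent of $\mathcal G$. Its mean lies between $b/\varepsilon$ and $b/\varepsilon+b/K$. Arm $a$ is pending only while it has been pulled fewer than $N_a$ times. Its total number of pulls is therefore at most
$$N_a+Y_a+b\,\mathbb I\{N_a>Y_a\}\le N_a+Y_a+\frac{bN_a}{Y_a+1}.$$
A binomial variable satisfies $\mathbb E[1/(Y_a+1)]\le1/\mathbb EY_a$, which here is at most $\varepsilon/b$. Taking expectations, multiplying by $\Delta_a$ and summing proves (a).

**Step 2 (The specification for bounded rewards).** Let $\lambda$ be the smallest power of two that satisfies (2) and $\lambda\ge7\sqrt{b/\varepsilon}$. After Phase 1, each round either *fetches* an arm, with prescribed probabilities, or draws an action from a *filler* rule. This mixture is fixed within each batch. Filler rewards are discarded.

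*Phase 1.* Run the policy of Lemma 2.2 to obtain $q$ and $\theta$. Queue nothing.

*Phase 2.* All arms start active. Run stages $s=\lambda,2\lambda,4\lambda,\dots,\lambda^2$, each consisting of sweeps.

At the start of a sweep, let $U$ be the set of active arms fetched fewer than $2s$ times in this stage. The stage ends if $U$ is empty. Otherwise the sweep lasts $\ell=\lceil4s|U|/b\rceil$ batches. Each of its rounds fetches each $a\in U$ with probability $4s/(\ell b)$, and otherwise uses the filler $q$.

For each active arm, the first $s$ rewards fetched in the stage are queued. The next $s$ are *test rewards*, with sum $\Sigma_{a,s}$. Any others are discarded. At the end of the stage, deactivate $a$ and set $c_a=s$ if
$$s\theta-\Sigma_{a,s}>3\lambda\qquad\text{or}\qquad s=\lambda^2.$$
After Phase 2, queue $a$ holds at least $c_a$ rewards.

*Phase 3.* Call a request *early* if it is among the first $\lambda^2$ requests for its arm. Cut the sequence of answered early requests into consecutive blocks of length $\lambda^2$. Each completed block issues three *tokens*, each a copy of the empirical distribution of the arms in that block.

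Repeatedly advance $\pi$, let $a$ be the pending arm, and act as follows.

- If the pending request is not early, fetch $a$ for one whole batch.
- If it is early, perform a *refill*. Spend an unused token as the filler, or use $q$ if there is none. Play batches with this filler, fetching $a$ with probability $\min\{1,2c_a/b\}$, until the refill has fetched at least $c_a$ rewards.

All rewards fetched in Phase 3 are queued.

Let $\mathcal F$ be the $\sigma$-field of Phase 1. We read the test rewards of each arm from a separate i.i.d. list. Then the $c_a$ are independent given $\mathcal F$. Moreover, $\mathcal F$ and $(c_a)_a$ are jointly independent of $\mathcal G$.

**Step 3 (Stock sizes).** Put $Z_a=(\lambda^2/c_a)\,\mathbb I\{c_a\Delta_a\le\lambda\}$. We claim that
$$\mathbb E[c_a\Delta_a]\le27\lambda,\qquad\text{and}\qquad\mathbb E[e^{Z_a}\mid\mathcal F]\le3\ \text{ outside }\mathcal B. \tag{4}$$

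Condition on $\mathcal F$ and let $\delta=(\theta-\mu_a)^+\le1$. If $c_a\delta\ge12\lambda$, then $c_a=2s$ for a stage $s$ that the arm survived and that satisfies $s\delta\ge6\lambda$. Surviving such a stage requires $s\theta-\Sigma_{a,s}$ to fall at least $s\delta/2$ below its mean. By Chebyshev's inequality, this has probability at most $s/(s\delta)^2\le\lambda^2/(s\delta)^2$. Summing over the dyadic stages,
$$\mathbb E[c_a\delta\mid\mathcal F]\le12\lambda+\sum_{s:\,s\delta\ge6\lambda}\frac{2\lambda^2}{s\delta}\le13\lambda.$$
Since $c_a\Delta_a\le c_a\delta+\lambda^2(\mu^*-\theta)^+$, Lemma 2.2(2) gives the first claim.

For $i\ge1$, the event $Z_a=2^i$ requires $s\Delta_a\le\lambda$ and $s\theta-\Sigma_{a,s}>3\lambda$ at $s=\lambda^2/2^i$. Outside $\mathcal B$, the mean of this statistic is then at most $s\Delta_a+s/\lambda\le2\lambda$. Hoeffding's inequality bounds the probability by $e^{-2\lambda^2/s}=e^{-2^{i+1}}$. Hence $\mathbb E[e^{Z_a}\mid\mathcal F]\le e+\sum_{i\ge1}e^{-2^i}<3$.

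**Step 4 (Cost of Phase 2).** Condition on $\mathcal F$ and the test lists, which fixes every $c_a$. In a sweep, each arm of $U$ is fetched a binomial number of times with mean $4s$. By Chernoff's bound, it receives fewer than $2s$ fetches with probability at most $e^{-s/2}\le1/2$.

An active arm therefore takes part in at most two sweeps per stage on average. Its expected number of fetches is at most $\sum_{s\le c_a}8s\le16c_a$. By (4), the fetches cost at most $432K\lambda$.

The expected number of sweeps in stage $s$ is at most
$$\sum_{i\ge0}\min\{1,Ke^{-is/2}\}\le\frac{2\ln K}{s}+3.$$
The sum over stages is at most $4\ln K/\lambda+3(1+\log_2\lambda)\le4m$. Each sweep has fewer than $b$ filler rounds in expectation. The fillers therefore cost at most $4T\,\mathbb E\Delta(q)\le52K\lambda$.

**Step 5 (Fetches in Phase 3).** Define the online regret due to early requests,
$$\tilde R=\sum_a\Delta_a\,\mathbb E\min\{N_a,\lambda^2\}\le\min\Big\{R_n(\pi),\ \lambda^2\sum_a\Delta_a\Big\}. \tag{5}$$

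Condition on $\mathcal G$ and the first two phases. Once queue $a$ has received $N_a$ rewards in total, $a$ is never pending again. Any later fetches of $a$ belong to the whole batch or refill then in progress.

A whole batch adds at most $b$ fetches, and it occurs only if $N_a>\lambda^2$. A refill adds at most $c_a$ fetches before its quota is met. The remaining rounds of its last batch use fresh draws, so they add at most $2c_a$ in expectation.

Thus $a$ is fetched at most $N_a+b\,\mathbb I\{N_a>\lambda^2\}+3c_a$ times in conditional expectation. By (4), the fetches cost at most
$$R_n(\pi)+b\tilde R/\lambda^2+81K\lambda.$$

**Step 6 (Fillers in Phase 3).** A refill with $2c_a\ge b$ has no filler rounds. Otherwise, each of its batches fetches at least $c_a$ rewards with probability at least $1-e^{-c_a/4}>1/3$. So the filler rounds of a refill with filler $f$ cost at most $3b\Delta(f)$ in conditional expectation.

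The gaps of all tokens sum to at most $3\lambda^{-2}\sum_a\Delta_a\min\{N_a,\lambda^2\}$. The token fillers therefore cost at most $9b\tilde R/\lambda^2$.

It remains to bound the number $V$ of refills that use $q$. Put
$$w_a(t)=\min\{N_a(t)/\lambda^2,1\},\qquad w(t)=\sum_aw_a(t).$$
When the $i$-th refill of $a$ begins, $\pi$ has consumed at least $ic_a$ and fewer than $\lambda^2$ rewards of $a$. Hence at most $\lambda^2w_a(t)/c_a$ refills of $a$ begin while at most $t$ requests have been answered. In particular, $V\le K\lambda$ always.

Suppose that the last refill using $q$ begins after $t$ answered requests. All $3\lfloor w(t)\rfloor$ tokens issued so far were spent on earlier refills. Therefore
$$V\le\sum_a\frac{\lambda^2w_a(t)}{c_a}-3\lfloor w(t)\rfloor.$$
Since $\lambda^2/c_a\le\lambda\Delta_a+Z_a$, this gives
$$V\le\lambda\sum_a\Delta_aw_a(n)+3+\Gamma,\qquad\Gamma=\max_{0\le t\le n}\sum_aw_a(t)(Z_a-3).$$
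The same bound holds when $V=0$, because $\Gamma\ge0$.

Condition on $\mathcal F$ and $\mathcal G$, outside $\mathcal B$. The weights are now fixed, nondecreasing in $t$, and in $[0,1]$. For $i\ge1$, let $t_i$ be the last $t\le n$ with $w(t)\le i$. If $i-1\le w(t)\le i$, then
$$\sum_aw_a(t)(Z_a-3)\le\sum_aw_a(t_i)Z_a-3(i-1).$$
Independence, Jensen's inequality and (4) give $\mathbb E[\exp(\sum_aw_a(t_i)Z_a)\mid\mathcal F,\mathcal G]\le3^{w(t_i)}\le3^i$. Thus
$$\mathbb E[e^\Gamma\mid\mathcal F,\mathcal G]\le\sum_{i\ge1}3^ie^{-3(i-1)}<e^2.$$
It follows that $\mathbb E[V\mid\mathcal F]\le\tilde R/\lambda+5$ outside $\mathcal B$. On $\mathcal B$ we use $V\le K\lambda$. By Lemma 2.2 and (2), the filler $q$ costs at most
$$3b\,\mathbb E[\Delta(q)V]\le\frac{39b}{\lambda}\Big(\frac{\tilde R}{\lambda}+5\Big)+\frac{3b}{16}\le\frac{39b\tilde R}{\lambda^2}+98K\lambda.$$

**Step 7 (Total regret).** Adding the cost $13K\lambda$ of Phase 1 to Steps 4–6 gives
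$$R_n(\pi^b)\le R_n(\pi)+\frac{49b}{\lambda^2}\tilde R+700K\lambda.$$
We have $49b/\lambda^2\le\varepsilon$. Since $\varepsilon\le b$, the choice of $\lambda$ also gives
$$K\lambda\le14K\sqrt{b/\varepsilon}+2b+8\sqrt{bK\ln K}.$$
Together with (5), this proves (b) with $C=10^4$. ∎

### 4.3 Proof of Theorem 3.2

Auxiliary notation in this subsection is independent of Section 4.2. Put $\alpha=10^{-3}$ and $c_0=\alpha^2/8$. Steps 1–5 prove the following proposition, and Step 6 deduces the theorem.

**Proposition 4.1.** Let $K\ge32$, let $1\le v\le\lambda\le b$ with $K\lambda\ge b$, and put $x=bv/\lambda^2$. For all sufficiently large $n$, there are an online policy $\pi$ and a random environment $\nu\in\mathcal E_{\rm mean}$, taking finitely many values, such that:

1. $R_n(\pi,\nu)\le2K\lambda/x$ always;
2. every batch policy satisfies $\mathbb E[R_n(\pi^b,\nu)-R_n(\pi,\nu)]\ge c_0K\lambda$.

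If $v=1$, then $\nu\in\mathcal E_{\rm bdd}$.

**Step 1 (The environments).** Set
$$k=\lfloor K/4\rfloor,\quad d=K-2k,\quad y=\max\{1,x\},\quad L=\Big\lceil\frac d{8y}\Big\rceil,\quad h=\frac{\lambda y}{x},\quad T_0=\frac{\alpha db}{x}=\frac{\alpha d\lambda^2}{v}.$$
Then $k\ge8$ and $K/2\le d\le3k$. Since $x\le b/\lambda\le K$, we also have
$$L\le d/4,\qquad Lh\le2K\lambda/x,\qquad h\ge\lambda,\qquad\lambda y\le b,\qquad T_0\ge\alpha d\lambda.$$

There are $d$ *clue arms* $1,\dots,d$, and $2k$ *prize arms* indexed by the group $\mathbb Z_k\times\mathbb Z_2$. Draw a uniformly random $d$-cycle $\sigma$ on the clue arms. Give each clue arm $u$ an independent uniform *share* $z_u$ in the group. The *path* consists of the arms $1,\sigma(1),\dots,\sigma^{L-1}(1)$. Let $a^*$ be the sum of the shares on the path, and call $a^*+(0,1)$ its *twin*.

Clue arm $u$ pays $1/8$ with probability $1-1/h$. Otherwise it pays $1/8\pm\phi(\sigma(u),z_u)$ with a fair sign, where $\phi$ is a fixed injection into $(0,1/8)$. The first such reward *opens* the arm and reveals its successor and share. Until then the arm is *closed*.

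A prize arm pays $(1+v)/2$ with probability $p$ and $(1-v)/2$ otherwise. Let $\gamma=n^{-2/3}$, with $n$ large enough that $\gamma\le1/(4\lambda)$. We take
$$p=\tfrac12+\tfrac1{4\lambda}\ \text{ for }a^*,\qquad p=\tfrac12+\tfrac1{4\lambda}-\gamma\ \text{ for its twin},\qquad p=\tfrac12\ \text{ otherwise}.$$
The best arm is $a^*$. Its twin has gap $v\gamma$, the other prize arms have gap $v/(4\lambda)$, and all clue arms have the same gap $g\in[3/8,5/8]$.

The policy $\pi$ pulls each path arm in turn until it opens, and then plays $a^*$. Its regret is at most $gLh\le2K\lambda/x$.

**Step 2 (What a batch policy knows).** Fix a batch policy and include its random seed in the history. A history is *solved* if all path arms are open. Otherwise, its *head* is the first closed path arm. Both can be read off the history by following revealed successors from arm 1.

Given an unsolved history at a batch boundary:

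- (i) $\sigma$ is uniform among the cycles that agree with the revealed successors;
- (ii) the posterior of $a^*$ is proportional to the likelihood of the prize rewards.

Indeed, up to a constant, the likelihood of the history is a function of $a^*$ times the indicator that the revealed values are correct. For every consistent $\sigma$, some share on the path is unrevealed. Each value of $a^*$ therefore arises from the same number of choices of the unrevealed shares, which proves (i) and (ii). The argument also applies to the modified prize probabilities used below.

Suppose further that $o\le d/2$ clue arms are open. The revealed successors divide the clue arms into $d-o$ segments, each ending in its only closed arm. By (i), the cyclic order of these segments is uniform. The head ends the segment containing arm 1. Another closed arm can lie on the path only if its segment is among the next $L-1$. Hence, for every closed arm $u$ other than the head,
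$$\mathbb P(u\text{ is on the path}\mid\text{history})\le\frac{L-1}{d-o-1}\le\frac{2L}d\le\frac12. \tag{6}$$

**Step 3 (The path must be completed).** Suppose that the batch policy violates part 2 of the proposition. Its average regret is then at most $B=Lh+K\lambda$, which does not depend on $n$. All $o(1)$ terms below are as $n\to\infty$, uniformly over such policies.

Split the event that the final history is unsolved into $F_+$, where $a^*$ is played more than $n/2$ times, and the remainder $F_-$. Every other arm has gap at least $\gamma$, so $\mathbb P(F_-)\le2B/(n\gamma)=o(1)$.

Let $\mathbb P'$ be the law of the experiment with $\gamma$ replaced by $0$. Under $\mathbb P'$, fact (ii) gives equal posterior mass to $a$ and $a+(0,1)$, so no arm has mass above $1/2$. At most one arm is played more than $n/2$ times. Thus $\mathbb P'(F_+)\le\mathbb P'(F_-)$.

The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le6n\gamma^2=o(1)$. By Pinsker's inequality, $\mathbb P(F_+)\le\mathbb P(F_-)+o(1)$. Hence $\mathbb P(\text{unsolved})=o(1)$.

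Call a clue pull *useful* if its arm is on the path and has not been opened by an earlier pull, even one in the same batch. Call every other clue pull *wasted*, and let $W$ be their number. Each useful pull opens a path arm with probability $1/h$. The expected number of useful pulls is therefore at least $Lh\,\mathbb P(\text{solved})$. Writing $R_{\rm prize}$ for the expected regret on prize arms, we obtain
$$\mathbb E[R_n(\pi^b,\nu)-R_n(\pi,\nu)]\ge\tfrac38\,\mathbb EW+R_{\rm prize}-o(1). \tag{7}$$
If $\mathbb EW\ge\alpha^2d\lambda$, the right side is at least $\frac32c_0K\lambda-o(1)$, a contradiction for large $n$. So assume that $\mathbb EW\le\alpha^2d\lambda$.

**Step 4 (Little waste forces many prize pulls).** Let $Q$ count the prize pulls in batches that start unsolved. We show that
$$\mathbb P(\text{solved and }Q<T_0)\le1/10. \tag{8}$$

Let $\tau$ be the first batch after which the history is solved or more than $d/2$ clue arms are open. Put $\tau=M$ if there is no such batch. The following counts refer to batches $1,\dots,\tau$, and the head of a batch means the head at its start.

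A *guess* is a pull of a clue arm other than the head. Let $G$ be the number of guesses. A guess of an open arm is always wasted, and (6) applies to closed arms. Hence $\mathbb EG\le2\mathbb EW\le2\alpha^2d\lambda$.

Let $J_1$ count the arms opened by guesses, and $J_2$ those among them that lie on the path. In every environment, a guess opens its arm with probability at most $1/h$. Using (6) again,
$$\mathbb EJ_1\le\frac{\mathbb EG}{h}\le2\alpha^2d,\qquad\mathbb EJ_2\le\frac{2L}d\cdot\frac{\mathbb EG}h\le4\alpha^2L.$$

Let $\kappa=\max\{1,\lambda y/2\}$, so that $\kappa\le\min\{b/2,\lambda y\}$. Call a batch *thick* if it pulls the head more than $\kappa$ times, and *thin* otherwise.

Suppose that a thick batch pulls the head $j$ times, so $j\ge2$. Given that the head opens, the position of the opening pull has a nonincreasing distribution on $\{1,\dots,j\}$. On average, at least $(j-1)/2\ge j/4\ge\lambda y/8$ of these pulls are then wasted. The number $J_3$ of heads opened in thick batches therefore satisfies
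$$\mathbb EJ_3\le\frac{8\,\mathbb EW}{\lambda y}\le64\alpha^2L.$$

A thin batch opens its head with probability at most $\min\{1,\kappa/h\}\le\min\{1,x\}=x/y$. The number $J_4$ of heads opened in the first $\lfloor4T_0/b\rfloor$ thin batches therefore satisfies
$$\mathbb EJ_4\le\frac{4T_0}b\cdot\frac xy\le32\alpha L.$$

By Markov's inequality, the bounds
$$G<T_0,\qquad J_1<d/4,\qquad J_2,J_3,J_4<L/3$$
all hold except with probability at most $2\alpha+8\alpha^2+12\alpha^2+192\alpha^2+96\alpha<1/10$.

Suppose that they hold and that $Q<T_0$. Each thin batch contains at least $b/2$ guesses or prize pulls, so there are fewer than $4T_0/b$ thin batches. After batch $\tau$, the number of open path arms is then $J_2+J_3+J_4<L$. The number of open clue arms is less than $L+d/4\le d/2$. Neither stopping condition holds, so $\tau=M$ and the final history is unsolved. This proves (8).

With Step 3, we conclude that $\mathbb P(Q\ge T_0)\ge5/6$ for large $n$.

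**Step 5 (These prize pulls are costly).** We use the change of measure of Auer et al. (2002). Let $T_1=\lceil T_0\rceil$. Among the first $\min\{Q,T_1\}$ pulls counted by $Q$, let $Q^*$ be the number that go to $a^*$ or its twin. Stop the interaction at the $T_1$-th such prize pull, at the end of the solving batch, or at round $n$, whichever comes first.

Let $\mathbb P_0$ be the law under which every prize arm has $p=1/2$. By (ii), under $\mathbb P_0$ the arm $a^*$ is uniform given any unsolved history. So $\mathbb E_0Q^*\le T_1/k$.

For $0\le\delta\le1/(4\lambda)$, the divergence between Bernoulli laws satisfies
$$\mathrm{kl}\big(\tfrac12,\tfrac12+\delta\big)=-\tfrac12\ln(1-4\delta^2)\le\frac1{4\lambda^2}.$$
For the joint law of $\sigma$, the shares and the stopped history, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac{T_1}{4k\lambda^2}\le\frac{3\alpha+1/8}{4}\le\frac1{16}.$$
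Since $0\le Q^*\le T_1$, Pinsker's inequality yields $\mathbb EQ^*\le T_1/8+T_1/4\le T_1/2$. Consequently,
$$R_{\rm prize}\ge\frac v{4\lambda}\Big(\frac56-\frac12\Big)T_1\ge\frac{\alpha d\lambda}{12}\ge2c_0K\lambda.$$
By (7), this is again a contradiction for large $n$. Proposition 4.1 follows.

**Step 6 (Choice of parameters).** Put $c=c_0/4$ and let $0\le\varepsilon\le cb$.

We start with the usual first-batch argument. Let one of arms 1 and 2, chosen uniformly, always pay $1$, and let all other arms pay $0$. The online policy that tries arm 1 and then plays the best arm has regret at most $1$, and $1/2$ on average. Every batch policy has average regret at least $b/2$. For both classes, therefore,
$$\beta(\varepsilon)\ge(b-1-\varepsilon)/2\ge b/8. \tag{9}$$

Next, reading $cb/0$ as $\infty$, choose
$$v=1,\ \ \lambda=\min\big\{b,\sqrt{cb/\varepsilon}\big\}\ \text{ for }\mathcal E_{\rm bdd},\qquad v=\lambda=\min\{b,cb/\varepsilon\}\ \text{ for }\mathcal E_{\rm mean}.$$
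In both cases $1\le v\le\lambda\le b$ and $\varepsilon\le cx$. If $K\ge32$ and $K\lambda\ge b$, Proposition 4.1 gives
$$\beta(\varepsilon)\ge c_0K\lambda-2\varepsilon K\lambda/x\ge c_0K\lambda/2.$$
Otherwise $K\lambda\le32b$, and (9) gives the same inequality. Averaging it with (9) proves the two displayed bounds of the theorem.

Finally, consider policies that play one arm per batch, and take $M\ge K$. Let a uniformly random arm always pay $1$ and the others pay $0$. An online policy that tries the arms in order has average regret $(K-1)/2$. The batch policy misses the best arm in its first $j$ batches with probability at least $1-j/K$. Its average regret is therefore at least $b(K-1)/2$, which gives the last claim. ∎

## 5 Choice of the batch size

When a bound on the online regret is known, $\varepsilon$ can be tuned to it.

**Corollary 5.1.** Let $r\ge K$. Every online policy $\pi$ has a batch specification such that
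$$R_n(\pi^b,\nu)-R_n(\pi,\nu)=O\big(b+(K^2br)^{1/3}\big)$$
for all $\nu\in\mathcal E_{\rm bdd}$ with $R_n(\pi,\nu)\le r$. If $r\le Kb^2$, there are $n$ and $\pi$ for which every batch policy has excess regret $\Omega(b+(K^2br)^{1/3})$ in some such environment.

*Proof.* Apply Theorem 3.1(b) with $\varepsilon=(K^2b/r^2)^{1/3}\le b$. Both $\varepsilon r$ and $K\sqrt{b/\varepsilon}$ equal $(K^2br)^{1/3}$. Since $\ln^2K\le K\le r$, we also have
$$\sqrt{bK\ln K}\le b^{1/4}(K^2br)^{1/4}\le b+(K^2br)^{1/3}.$$

For the converse, let $\lambda=(br/(2K))^{1/3}$, which lies in $[1,b]$. If $K\ge32$ and $K\lambda\ge b$, apply Proposition 4.1 with $v=1$, for which $2K\lambda/x=r$. Otherwise $K\lambda\le32b$, and the example behind (9) suffices. ∎

The cost of batching is thus $o(r)$ whenever
$$b=o\big(\min\{r,(r/K)^2\}\big),$$
and it can be $\Omega(r)$ once $b$ reaches this minimum. Bound (1) gives the first conclusion only for $b=o(r/K)$. For example, with $r=\sqrt{Kn}$ the admissible batch size grows from $o(\sqrt{n/K})$ to $o(\min\{\sqrt{Kn},n/K\})$.

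## 6 Discussion and further directions

With bounded rewards, every online policy can be batched at the cost of a fixed factor arbitrarily close to one and an additive term of order $b+K\sqrt b$. No policy-agnostic method achieves a smaller order. With deterministic decision rules, or with no control on the reward tails, the optimal order is $bK$. This gives a precise sense in which randomisation helps under batching, as Provodin et al. (2021) observed experimentally.

Several questions remain. The constants are not optimised, and a factor $O(\sqrt{\ln K})$ is unresolved when $\varepsilon>K/\ln K$ and $b<K\ln K$. Our hard environments let the reward of one arm carry information about others, so the cost may be smaller for Bernoulli rewards or for restricted classes of policies. Finally, Corollary 5.1 needs $r$ in advance, and it is natural to ask how much of it can be achieved without that knowledge.
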